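# On Critical Sample Sizes and the Value of Feedback in Variable Sample Average Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic programs on compact sets whose random function has a Lipschitz constant with a finite exponential moment, and warm-started algorithms that draw a fresh sample of size $N_k$ in stage $k$. Royset gave a sufficient condition on $N_k$ for the iterates to remain near-optimal from some stage on. For each problem and each tolerance, we determine the critical exponent $t$ at which $\sum_k e^{-tN_k}<\infty$ ceases to guarantee this conclusion. It is the value of a shortest-path problem for deterministic schedules and of a bottleneck-path problem for feedback policies. Sharpness refers to the worst case over algorithm maps that reduce the sample optimality gap at a given rate, up to a vanishing error. With one iteration per stage and $N_k\to\infty$, we also find the least long-run sampling effort that secures the conclusion, with and without feedback. For smooth problems with a unique nondegenerate interior solution, nonzero gradient noise, and linear rate $\theta$, feedback multiplies this effort by a factor that tends to $1-\theta$ as the tolerance vanishes. For these problems we also find the best constant in the almost sure rate of convergence under regularly growing sample sizes.

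## 1 Introduction

The method of variable sample average approximations (VSAA) solves a stochastic program in stages. Each stage draws a new sample and applies a few iterations of a deterministic algorithm to the resulting sample average, starting from the last iterate of the previous stage. An unrepresentative sample can undo earlier progress, so the sample sizes must grow if the iterates are to stay near-optimal. This paper determines how fast they must grow, and how the answer changes when they are chosen by feedback.

Our starting point is Theorem 1 of Royset [15]. It assumes light tails, a uniformly linearly convergent algorithm map, and sample sizes in windows $[N_k^{\min},N_k^{\min}+M]$ of fixed width, where

$$\sum_{k=1}^\infty \alpha^{N_k^{\min}}<\infty\quad\text{for all }\alpha\in(0,1). \tag{1}$$

The conclusion is that, for every $\epsilon>0$, the iterates are almost surely $\epsilon$-optimal from some stage on. Condition (1) comes from Homem-de-Mello [8]. It does not involve the tolerance, the noise level, or the speed of the algorithm, and it excludes all schedules of order $\log k$.

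Related work gives other sufficient conditions and complexity bounds. The balance between sampling error and optimization error is studied in [4, 12, 13]. Under second-moment assumptions, Pasupathy and Song [14] obtain almost sure consistency when $\sum_kN_k^{-1/2}<\infty$. Newton, Bollapragada, Pasupathy, and Yip [10] obtain almost sure convergence of the gradients for feedback policies with $\sum_kN_k^{-1}<\infty$ and vanishing solver tolerances. These results allow heavier tails than we do, but they do not reach the logarithmic scale. Almost sure rates for a single growing sample appear in [3, 11].

A union bound removes the window in Royset's theorem and shows that, for fixed $\epsilon$, one $\alpha$ close enough to one suffices. The harder question is which values of $\alpha$ suffice, because warm starts allow moderate sampling errors in consecutive stages to combine. We answer it with three constants $0<B(\epsilon)\le V(\epsilon)\le W(\epsilon)$. The critical value of $-\log\alpha$ is $V(\epsilon)$ for deterministic lower bounds on the sample sizes. It is $B(\epsilon)$ when the condition is imposed only on the sizes realized by a feedback policy. With one iteration per stage and diverging sample sizes, the least number of sample points needed in $k$ stages is asymptotically $k\log k/V(\epsilon)$ without feedback and $k\log k/W(\epsilon)$ with it. These results need only Assumptions 1 and 2 below, which are weaker than those of [15]. To our knowledge, none of these thresholds has been determined before.

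For smooth nondegenerate problems and linearly convergent maps, we evaluate the three constants as $\epsilon\to0$ and find that they are distinct. Under the same hypotheses, we strengthen the conclusion of Royset's theorem to an almost sure rate with the best constant, for schedules that include polynomial growth and sufficiently slow geometric growth.

The constant $V$ is a quasi-potential in the sense of Freidlin and Wentzell [6]; see [9] for discrete time. We use their method of comparing trajectories with paths of small action. Critical logarithmic schedules are familiar from simulated annealing [7, 16], and large deviations of stochastic gradient methods are studied in [1, 2]. Those works treat a given process whose noise level is fixed or set in advance. Here the algorithm is known only through an inequality, and the noise level is a control.

Our lower bounds are worst-case statements over algorithm maps, so a particular solver may need fewer samples. They concern remaining near-optimal, and do not solve the first-entrance control problem that is also posed in [15].

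Section 2 defines the algorithm and the three constants. Section 3 proves the threshold results, and Section 4 treats smooth problems. The longer calculations are in the appendix.

## 2 Problem Statements

### 2.1 Stochastic Program and Basic Algorithm

Let $X\subset\mathbb R^d$ be nonempty and compact, and let $F(x,\cdot)$, $x\in X$, be integrable functions on a probability space $(\Omega,\mathcal F,\mathbb P)$. We consider

$$\mathbf P:\quad \min_{x\in X} f(x),\qquad f(x):=\mathbb E[F(x,\omega)],$$

with optimal value $f^*$ and solution set $X^*$. The average of $F(\cdot,\omega_j)$ over $N$ independent sample points is denoted by $f_N$. We write $|\cdot|$ for the Euclidean and operator norms and $\|\cdot\|$ for the supremum norm on $C(X)$. The *optimality gap* of $g\in C(X)$ is $D_g(x):=g(x)-\min_Xg$.

An *algorithm map* $A_N:X\to X$ depends measurably on its argument and on the $N$ sample points. Throughout, $\psi:[0,\infty)\to[0,\infty)$ is a fixed nondecreasing function such that $\phi(s):=s-\psi(s)$ is nondecreasing and is positive for $s>0$. In particular, $\psi$ is $1$-Lipschitz and $\psi(0)=0$.

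**Assumption 1** *There are numbers $\delta_N\ge0$ with $\delta_N\to0$ such that, almost surely, for all $x\in X$ and $N\in\mathbb N$,*

$$D_{f_N}(A_N(x))\le\psi(D_{f_N}(x))+\delta_N. \tag{2}$$

**Assumption 2** *There is a measurable $\kappa\ge0$ such that $|F(x,\omega)-F(y,\omega)|\le\kappa(\omega)|x-y|$ for all $x,y,\omega$, and $\mathbb E[e^{t_0\kappa}]<\infty$ for some $t_0>0$.*

A family $\{A_N\}$ that satisfies Assumption 1 is called *admissible*. The linear convergence assumed in [15] is the case $\psi(s)=\theta s$, $\delta_N=0$. Assumption 1 also allows inexact computations and sublinear rates such as $\psi(s)=s/(1+s)$.

Stage $k$ has its own stream $\omega_1^k,\omega_2^k,\dots$. All sample points are independent with law $\mathbb P$, and we use $\mathbb P$ for their joint law as well. Let $f_N^k$ be the sample average over the first $N$ points of stream $k$, and let $\mathcal F_k$ be generated by the first $k$ streams.

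**Algorithm 1 (Basic VSAA Algorithm)**

**Data.** A point $x^0\in X$. Set $k=1$.

**Step 1.** Choose positive integers $N_k$ and $n_k$.

**Step 2.** Starting from $x^{k-1}$, apply $A_{N_k}$ a total of $n_k$ times, using the first $N_k$ points of stream $k$. Call the result $x^k$.

**Step 3.** Increase $k$ by one and return to Step 1.

Unless stated otherwise, $N_k$ and $n_k$ are arbitrary random variables. They form a *feedback policy* if they are $\mathcal F_{k-1}$-measurable for every $k$. For $\epsilon>0$, we define

$$K_\epsilon:=\{x\in X\mid f(x)-f^*\ge\epsilon\},\qquad S_\epsilon:=\{x^k\notin K_\epsilon\text{ for all sufficiently large }k\}.$$

The conclusion of Royset's theorem is that $\mathbb P(S_\epsilon)=1$ for all $\epsilon>0$.

For $\delta\ge0$, we call $x\to y$ a *$\delta$-step under $g$* if

$$D_g(y)\le\psi(D_g(x))+\delta. \tag{3}$$

Since $\|D_g-D_h\|\le2\|g-h\|$,

$$\text{a }\delta\text{-step under }g\text{ is a }(\delta+4\|g-h\|)\text{-step under }h. \tag{4}$$

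Let $\bar\delta_N:=\inf\{s\ge0\mid\phi(s)\ge\delta_N\}$. Then $\bar\delta_N\ge\delta_N$ and $\bar\delta_N\to0$. By (2), $A_N$ maps $\{D_{f_N}\le s\}$ into itself whenever $s\ge\bar\delta_N$. Hence, whatever the value of $n_k$,

$$x^{k-1}\to x^k\text{ is a }\bar\delta_{N_k}\text{-step under }f^k_{N_k}. \tag{5}$$

### 2.2 Exit Problems

Fix $x^*\in X^*$. Subtracting $F(x^*,\omega)$ from $F(x,\omega)$ changes no optimality gap, so we assume from now on that $F(x^*,\omega)=0$. Then $f^*=0$ and $D_f=f$. The *cost* of $g\in C(X)$ is the Cramér transform

$$I(g):=\sup_\nu\Big\{\int g\,d\nu-\log\mathbb E\exp\int F(\cdot,\omega)\,d\nu\Big\},$$

where $\nu$ ranges over the finite signed Borel measures on $X$. It is nonnegative and convex. Let $\Gamma_a:=\{g\mid I(g)\le a\}$ and $I_\eta(h):=\inf\{I(g)\mid\|g-h\|\le\eta\}$.

**Lemma 1** *Suppose that Assumption 2 holds, and let $\eta>0$.*

(i) *The sets $\Gamma_a$ are compact, $\Gamma_0=\{f\}$, and $\sup_{g\in\Gamma_a}\|g-f\|\to0$ as $a\downarrow0$. In particular, the infimum in $I_\eta$ is attained.*

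(ii) *If $I(g)<a$, then $\mathbb P(\|f_N-g\|<\eta)\ge e^{-aN}$ for all large $N$.*

(iii) *For each $a>0$ there is a $C$ such that $\mathbb P(\sup_{N\ge n}I_\eta(f_N)>a)\le Ce^{-an}$ for all $n$.*

(iv) *If $p\ge0$, $\mathbb E[p]=1$, and $\mathbb E[p\kappa]<\infty$, then $I(\mathbb E[pF])\le\mathbb E[p\log p]$.*

**Proof:** Cramér's theorem in a separable Banach space [5, Theorem 6.1.3] states that

$$\liminf_N N^{-1}\log\mathbb P(f_N\in O)\ge-\inf_OI,\qquad \limsup_N N^{-1}\log\mathbb P(f_N\in G)\le-\inf_GI$$

for open $O$ and compact $G$. This gives (ii).

The $\Lambda$-Lipschitz functions that vanish at $x^*$ form a compact set, and $f_N$ lies outside it with probability at most $(e^{-t_0\Lambda}\mathbb E[e^{t_0\kappa}])^N$. The laws of $f_N$ are thus exponentially tight. By [5, Lemma 1.2.18], the upper bound extends to closed sets and each $\Gamma_a$ is compact.

Jensen's inequality gives $\mathbb E[pY]-\log\mathbb E[e^Y]\le\mathbb E[p\log p]$ for $Y=\int F\,d\nu$. This proves (iv), and also $I(f)=0$. If $I(g)=0$, then $sg(x)\le\log\mathbb E[e^{sF(x,\omega)}]$ for all $s$ and $x$, and differentiation at $s=0$ gives $g=f$. The compact sets $\Gamma_a$ therefore decrease to $\{f\}$, which proves (i).

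Finally, by compactness of the level sets, the infimum of $I$ over the closed set $\{h\mid\operatorname{dist}(h,\Gamma_a)\ge\eta\}$ exceeds $a$. Summing the upper bound over $N\ge n$ proves (iii). □

A *$\delta$-path* consists of points $x_0\in X^*$, $x_1,\dots,x_{m-1}\in X$, $x_m\in K_\epsilon$ and functions $g_1,\dots,g_m$ such that each $x_{i-1}\to x_i$ is a $\delta$-step under $g_i$. Taking infima over $\delta$-paths of all lengths, we define

$$B_\delta(\epsilon):=\inf\max_iI(g_i),\qquad V_\delta(\epsilon):=\inf\sum_iI(g_i).$$

These quantities are nondecreasing as $\delta\downarrow0$, and we denote their limits by $B(\epsilon)$ and $V(\epsilon)$. We also define

$$W(\epsilon):=\inf\{I(g)\mid\text{there is a }0\text{-step under }g\text{ from }X^*\text{ to }K_\epsilon\}.$$

By compactness, this infimum is attained when it is finite. We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

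**Proposition 1** *Under Assumption 2, $0<B(\epsilon)\le V(\epsilon)\le W(\epsilon)\le\infty$ for every $\epsilon>0$.*

**Proof:** Only positivity needs an argument. Let $\delta=\phi(\epsilon)/4$, and choose $a>0$ such that $\|g-f\|\le\delta/4$ on $\Gamma_a$. By (4), a $\delta$-step under $g\in\Gamma_a$ from a point outside $K_\epsilon$ ends at a point $y$ with $f(y)\le\psi(\epsilon)+2\delta<\epsilon$. Hence $B_\delta(\epsilon)\ge a$. □

## 3 Critical Sample Sizes

We use two standard martingale facts [17, Chapter 12]. Let $E_k\in\mathcal F_k$ and $p_k=\mathbb P(E_k\mid\mathcal F_{k-1})$. By Lévy's lemma, almost surely, $E_k$ occurs infinitely often if and only if $\sum_kp_k=\infty$. Moreover, $k^{-1}\sum_{i\le k}(1_{E_i}-p_i)\to0$ almost surely. Thus, on the event $\{p_k\to0\}$, the stages at which $E_k$ occurs almost surely have density zero.

### 3.1 Sufficient Conditions

We first relate a run of Algorithm 1 to $\delta$-paths.

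**Lemma 2** *Suppose that Assumptions 1 and 2 hold, and let $\delta>0$. There are $\eta,\rho,\beta>0$ and $\ell\in\mathbb N$, independent of the family $\{A_N\}$, and an integer $\bar N$ with the following properties. Put $Y_k:=I_\eta(f^k_{N_k})$, and call stage $k$ regular if $N_k\ge\bar N$ and $Y_k\le\rho$.*

(i) *If $N_k\ge\bar N$, then $x^{k-1}\to x^k$ is a $\delta$-step under a function of cost $Y_k$.*

(ii) *In a regular stage, $f(x^k)\le\max\{f(x^{k-1}),\delta\}-\beta$. After $\ell$ consecutive regular stages, $f(x^k)\le\delta$.*

(iii) *Under a feedback policy, almost surely on $\{N_k\to\infty\}$, the stages with $f(x^k)>\delta$ have density zero.*

**Proof:** Set $\beta=\phi(\delta)/2$, $\eta=\beta/10$, and $\ell=\lceil\|f\|/\beta\rceil+1$. Choose $\rho$ such that $\|g-f\|\le\eta$ on $\Gamma_\rho$, and $\bar N$ such that $\bar\delta_N\le\eta$ for $N\ge\bar N$. Part (i) follows from (4) and (5), because $5\eta\le\delta$.

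In a regular stage, $\|f^k_{N_k}-f\|\le2\eta$. With $s=\max\{f(x^{k-1}),\delta\}$, we obtain

$$f(x^k)\le\psi(s)+9\eta\le s-\phi(\delta)+\beta=s-\beta,$$

which gives (ii).

Under a feedback policy, Lemma 1(iii) shows that the conditional probability of an irregular stage tends to zero on $\{N_k\to\infty\}$. The irregular stages then have density zero, and (iii) follows from (ii). □

**Lemma 3** *Let $Z_k$ be independent $[0,\infty]$-valued random variables, and let $M_k\ge0$ be numbers such that $\mathbb P(Z_k>a)=O(e^{-aM_k})$ for each $a>0$. If $t>0$ and $\sum_ke^{-tM_k}<\infty$, then for every $m\in\mathbb N$,*

$$\limsup_{k\to\infty}\,(Z_{k-m+1}+\dots+Z_k)\le t\quad\text{a.s.}$$

**Proof:** Let $t'>t$ and $\gamma=(t'-t)/m$, and suppose that the sum is at least $t'$. Let $a_i$ be the largest multiple of $\gamma$ strictly below $\min\{Z_i,t'\}$, with $a_i=0$ if $Z_i=0$. Then $\sum_ia_i\ge t$, and $Z_i>a_i$ whenever $a_i>0$. The vector $(a_i)$ ranges over a finite set that does not depend on $k$. By independence, each value has probability $O(\exp(-t\min_{k-m<i\le k}M_i))$. This is summable in $k$, so the Borel–Cantelli lemma applies. □

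**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and let $\epsilon>0$.*

(a) *Let $M_k$ be deterministic positive integers such that $\sum_ke^{-tM_k}<\infty$ for some $t\in(0,V(\epsilon))$. Then $S_\epsilon$ holds almost surely on the event that $N_k\ge M_k$ for all large $k$. The variables $N_k$ and $n_k$ may depend on the samples in any way.*

(b) *Under a feedback policy, for each $t\in(0,B(\epsilon))$, $S_\epsilon$ holds almost surely on the event that $\sum_ke^{-tN_k}<\infty$.*

**Proof:** In both parts we use that $x^*\to x$ is a $\delta$-step under $f$, of cost zero, whenever $f(x)\le\delta$.

(a) Choose $\delta>0$ and $t'$ with $t<t'<V_\delta(\epsilon)$. Take the constants of Lemma 2, and set $m=\ell\lceil t'/\rho\rceil$. The variables $Z_k:=\sup_{N\ge M_k}I_\eta(f_N^k)$ are independent, and they satisfy the hypothesis of Lemma 3 by Lemma 1(iii). Also $M_k\to\infty$, and $Y_k\le Z_k$ when $N_k\ge M_k$. Hence, almost surely on the stated event, for all large $k$,

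$$N_i\ge\bar N\quad(k-m<i\le k)\qquad\text{and}\qquad Y_{k-m+1}+\dots+Y_k<t'.$$

Divide these $m$ stages into $\lceil t'/\rho\rceil$ blocks of length $\ell$. Some block consists of regular stages only, since otherwise the sum would exceed $t'$. If that block ends at stage $j$, then $f(x^j)\le\delta$. If $x^k$ were in $K_\epsilon$, then $x^*,x^j,x^{j+1},\dots,x^k$ would form a $\delta$-path of total cost less than $t'$. This contradicts $t'<V_\delta(\epsilon)$.

(b) Choose $\delta>0$ with $t<B_\delta(\epsilon)$. Lemma 1(iii) gives $\mathbb P(Y_k>t\mid\mathcal F_{k-1})\le Ce^{-tN_k}$. On the stated event $N_k\to\infty$, and Lévy's lemma shows that almost surely $Y_k\le t$ and $N_k\ge\bar N$ from some stage on. By Lemma 2(iii), there is a later stage $j$ with $f(x^j)\le\delta$. A visit to $K_\epsilon$ after stage $j$ would produce a $\delta$-path whose steps all cost at most $t$. This contradicts $t<B_\delta(\epsilon)$. □

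Since $V(\epsilon)>0$, part (a) contains Theorem 1 of [15]. It replaces (1) by convergence for a single $\alpha>e^{-V(\epsilon)}$ and needs no upper bound on $N_k$. In particular, $N_k=\lceil c\log(k+1)\rceil$ suffices whenever $c>1/V(\epsilon)$.

The constant $B$ matters only for policies that may decrease the sample size. If $N_k$ is nondecreasing and $\sum_ke^{-tN_k}<\infty$, then $ke^{-tN_k}\to0$, so $N_k\ge t^{-1}\log k$ for large $k$. Part (a) then applies whenever $t<V(\epsilon)$.

### 3.2 Sharpness of the Conditions

Let $\hat x(g)$ be a Borel selection of a minimizer of $g\in C(X)$, for example the lexicographically smallest one. A *forcing word with tolerance $\delta$* consists of functions $g_0,\dots,g_m$, a radius $\eta>0$, and a Borel map $\mathcal A:C(X)\times X\to X$ with two properties. First, $x\to\mathcal A(h,x)$ is a $\delta$-step under $h$, for all $h$ and $x$. Second, if $\|h_i-g_i\|<\eta$ for all $i$, then applying $\mathcal A(h_0,\cdot),\dots,\mathcal A(h_m,\cdot)$ in this order sends every point of $X$ into $K_\epsilon$.

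**Lemma 4** *Suppose that Assumption 2 holds, and let $\delta>0$. If $t>V(\epsilon)$, there is a forcing word with tolerance $\delta$ and $\sum_iI(g_i)<t$. If $t>B(\epsilon)$, there is one with $\max_iI(g_i)<t$.*

**Proof:** Take a $(\delta/2)$-path that satisfies the relevant cost bound, and put $g_0=f$. Its steps satisfy (3) strictly for the tolerance $\delta$.

The convex set $\{I<\infty\}$ has more than one element, because $0<B(\epsilon)<\infty$. By moving each $g_i$, $i\ge1$, slightly along a segment in this set, we can make $g_0,\dots,g_m$ distinct. The strict inequalities persist, and so does the cost bound, since $I$ is convex.

Choose $\eta\le\delta/2$ such that the open $\eta$-balls around the $g_i$ are disjoint and, for $i\ge1$, $x_{i-1}\to x_i$ is a $\delta$-step under every function in the $i$-th ball. Let $\mathcal A(h,x)=x_i$ if $h$ is in the $i$-th ball and $x\to x_i$ is a $\delta$-step under $h$. Otherwise let $\mathcal A(h,x)=\hat x(h)$.

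The first property holds by construction. If $\|h_0-f\|<\eta$, then $D_{h_0}(x_0)\le\delta$, so $\mathcal A(h_0,\cdot)$ sends every point to $x_0$. The remaining maps follow the path. □

Let $T_k:=N_1+\dots+N_k$ be the *sampling effort* of the first $k$ stages.

**Theorem 2** *Suppose that Assumption 2 holds, that $\epsilon>0$, and that $n_k=1$ for all $k$.*

(a) *Let $N_k\to\infty$ be deterministic and satisfy*

$$\liminf_{k\to\infty}\frac{T_k}{k\log k}<\frac1{V(\epsilon)}. \tag{6}$$

*Then $\mathbb P(S_\epsilon)=0$ for some admissible family. Condition (6) holds if $N_k$ is nondecreasing and $\sum_ke^{-tN_k}=\infty$ for some $t>V(\epsilon)$.*

(b) *For each $t>B(\epsilon)$, there are an admissible family and a feedback policy such that $\sum_ke^{-tN_k}<\infty$ almost surely and $\mathbb P(S_\epsilon)=0$.*

**Proof:** (a) If the series diverges, then $\liminf_kN_k/\log k\le1/t$. For a nondecreasing schedule $T_k\le kN_k$, which proves the last assertion.

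Now assume (6). Choose $V(\epsilon)<t<t'$ such that $T_n\le n\log n/t'$ for infinitely many $n$. Consider any forcing word with total cost below $t$, and choose $a_i>I(g_i)$ with $\sum_{i=0}^ma_i=t$. Say that the word *occurs at $k$* if

$$\|f^{k+i}_{N_{k+i}}-g_i\|<\eta,\qquad i=0,\dots,m.$$

By Lemma 1(ii), for large $k$ this has probability at least $\pi_k:=\exp(-\sum_ia_iN_{k+i})$. Jensen's inequality gives

$$\sum_{k=1}^{n-m}\pi_k\ge(n-m)\exp\Big(-\frac{tT_n}{n-m}\Big),$$

and the right-hand side is unbounded in $n$. Hence $\sum_k\pi_k$ diverges along some residue class modulo $m+1$. Occurrences along that class are independent, so the word almost surely occurs infinitely often.

For each $j$, Lemma 4 provides such a word with tolerance $1/j$ and map $\mathcal A_j$. Since $N_k\to\infty$, we can choose $1=L_1<L_2<\cdots$ recursively such that, with probability at least $1-2^{-j}$, word $j$ has an occurrence whose sample sizes all lie in $[L_j,L_{j+1})$. Define

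$$A_N(x):=\mathcal A_j(f_N,x),\qquad L_j\le N<L_{j+1}. \tag{7}$$

This family is admissible. Almost surely, such an occurrence exists for all large $j$, and each one ends in $K_\epsilon$.

(b) Choose $s\in(B(\epsilon),t)$. For each $j$, take a forcing word $g_0^j,\dots,g^j_{m_j}$ with tolerance $1/j$, radius $\eta_j$, map $\mathcal A_j$, and all costs below $s$. We require the integer $L_j$ to be so large that $(m_j+1)e^{-tL_j}\le2^{-j}$ and

$$\mathbb P(\|f_N-g^j_i\|<\eta_j)\ge e^{-sN}\qquad\text{for all }i\text{ and all }N\ge L_j.$$

The policy runs in phases. Phase $j$ maintains a pointer $i$, which is initially $0$. On the $l$-th occasion in this phase that the pointer has the value $i$, the policy uses

$$N_k=L_j+\lceil s^{-1}\log l\rceil.$$

If $\|f^k_{N_k}-g^j_i\|<\eta_j$, the pointer advances by one. Otherwise it returns to $0$. The phase ends when the pointer passes $m_j$.

The conditional probability of advancing on the $l$-th occasion is at least $e^{-s(L_j+1)}/l$. If the phase never ended, the value $0$ would be visited infinitely often. By Lévy's lemma and induction, so would $1,\dots,m_j$, and the pointer would eventually pass $m_j$. Hence each phase ends almost surely, and it ends with an occurrence of its word. Phase $j$ contributes at most $2^{-j}\sum_ll^{-t/s}$ to $\sum_ke^{-tN_k}$, so this series converges.

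The law of the sample sizes in phase $j$ depends only on $L_j$ and word $j$. We can therefore choose $L_{j+1}>L_j$ so large that, in addition to the requirements above, all these sizes are below $L_{j+1}$ with probability at least $1-2^{-j}$. Define $A_N$ by (7), with $A_N(x)=\hat x(f_N)$ for $N<L_1$. Almost surely, all but finitely many phases end in $K_\epsilon$. □

For any $t>V(\epsilon)$, the schedule $\lceil c\log(k+1)\rceil$ with $1/t<c<1/V(\epsilon)$ satisfies both (6) and $\sum_ke^{-tN_k}<\infty$. Thus neither constant in Theorem 1 can be increased, for any problem that satisfies Assumption 2. We make no claim about $t$ equal to the critical values.

### 3.3 Least Sampling Effort under Feedback

Theorem 2(b) uses a badly designed policy. A well-designed one takes large samples only after the iterate has started to drift. Let $\hat e_k$ be $\mathcal F_k$-measurable estimates with $\hat e_k-f(x^k)\to0$ almost surely. One choice, which needs no additional sample points, is $\hat e_0=0$ and $\hat e_k=D_{\tilde f_k}(x^k)$, where $\tilde f_k:=k^{-1}\sum_{l\le k}F(\cdot,\omega_1^l)$. It is consistent because $\|\tilde f_k-f\|\to0$ almost surely, by Lemma 1(i) and (iii). Consider the policy

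$$N_k=\begin{cases}\lceil c\log(k+1)\rceil&\text{if }\hat e_{k-1}\le2\delta,\\ \lceil c'\log(k+1)\rceil&\text{otherwise.}\end{cases} \tag{8}$$

**Theorem 3** *Suppose that Assumption 2 holds, that $\epsilon>0$, and that $n_k=1$ for all $k$.*

(a) *For each $c>1/W(\epsilon)$, there are problem-dependent constants $\delta>0$ and $c'>c$ such that, for every admissible family, policy (8) gives $\mathbb P(S_\epsilon)=1$ and $T_k/(k\log k)\to c$ almost surely.*

(b) *There is an admissible family such that, under every feedback policy, $\liminf_kT_k/(k\log k)\ge1/W(\epsilon)$ almost surely on $S_\epsilon\cap\{N_k\to\infty\}$.*

**Proof:** (a) Choose $t\in(1/c,W(\epsilon))$. There is a $\delta>0$ such that no $\delta$-step under a function in $\Gamma_t$ leads from $\{f\le3\delta\}$ to $K_\epsilon$. Otherwise, letting $\delta\downarrow0$ and using compactness of $\Gamma_t$ and $X$ would give $W(\epsilon)\le t$. Apply Lemma 2 with this $\delta$, and take $c'>\max\{c,1/\rho\}$.

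Call a stage *small* or *large* according to the two cases in (8). By Lemma 1(iii) and the Borel–Cantelli lemma, almost surely, from some stage on, $Y_k\le t$ and every large stage is regular. Eventually we also have $N_k\ge\bar N$ and $|\hat e_{k-1}-f(x^{k-1})|\le\delta$.

From then on, a small stage starts in $\{f\le3\delta\}$ and so ends outside $K_\epsilon$. A large stage starts in $\{f>\delta\}$ and so decreases $f$ by at least $\beta$. A small stage must therefore occur, and no iterate from that stage on lies in $K_\epsilon$. By Lemma 2(iii), the large stages have density zero, which gives the limit of $T_k/(k\log k)$.

(b) We may assume that $W:=W(\epsilon)<\infty$. Take a $0$-step $x_0\to y$ under $g$, with $x_0\in X^*$, $y\in K_\epsilon$, and $I(g)=W$. By Lemma 1 and a diagonal argument, there are $\eta_N\downarrow0$ such that

$$\mathbb P(\|f_N-f\|<\eta_N)\to1,\qquad \liminf_NN^{-1}\log\mathbb P(\|f_N-g\|<\eta_N)\ge-W.$$

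Let $A_N(x)$ be the first point in the list $y,x_0,\hat x(f_N)$ that can be reached from $x$ by a $4\eta_N$-step under $f_N$. This family is admissible.

If $\|f_N-f\|<\eta_N$, then $A_N(x)\in\{y,x_0\}$. Hence, almost surely on $S_\epsilon\cap\{N_k\to\infty\}$, the set $J:=\{k\mid x^{k-1}=x_0\}$ has density one. Let $t>W$. If $k\in J$ and $N_k$ is large, then (4) gives $\mathbb P(x^k=y\mid\mathcal F_{k-1})\ge e^{-tN_k}$. By Lévy's lemma, $\sum_{k\in J}e^{-tN_k}<\infty$ almost surely on the same event.

Let $j_n$ be the number of elements of $J$ up to $n$. By Jensen's inequality, $j_n\exp(-tT_n/j_n)$ is bounded in $n$. Since $j_n/n\to1$, we obtain $\liminf_nT_n/(n\log n)\ge1/t$. Now let $t\downarrow W$. □

Consider the policies with $n_k=1$ and $N_k\to\infty$ that secure $S_\epsilon$ for every admissible family. By Theorems 1–3, the infimum of the worst-case coefficient of $k\log k$ in $T_k$ is $1/V(\epsilon)$ for deterministic schedules and $1/W(\epsilon)$ for feedback policies.

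### 3.4 Algorithm Maps without Error Terms

The families constructed above use the errors $\delta_N$. For strongly convex problems, which motivate the linear convergence assumption in [15], these errors can be removed at the price of an arbitrarily small increase in the rate coefficient.

**Proposition 2** *Suppose that Assumption 2 holds, $X$ is convex, and all $F(\cdot,\omega)$ are strongly convex with a common modulus $\mu>0$. Suppose also that $x^*$ is an interior point of $X$ and that $b(\omega):=\nabla F(x^*,\omega)$ exists and is not almost surely zero. Let $B,V,W$ be defined with $\psi(s)=\theta s$, and let $\theta<\theta'<1$. Then the conclusions of Theorem 2 and Theorem 3(b) hold with families that satisfy*

$$D_{f_N}(A_N(x))\le\theta'D_{f_N}(x)\qquad\text{for all }x\text{ and }N$$

*in place of admissible families.*

**Proof:** By Lemma 1(ii), every function of finite cost is a limit of sample averages, and so is $\mu$-strongly convex.

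We have $\mathbb E[b]=0$. Choose a bounded random variable $\chi$ with mean zero and $\mathbb E[\chi b]\ne0$. For small $s>0$, the function $\bar g=\mathbb E[(1+s\chi)F]$ has arbitrarily small cost by Lemma 1(iv). Its gradient at $x^*$ is nonzero, so its minimizer $\bar x$ differs from $x^*$. Strong convexity at the midpoint gives

$$\max\{D_g(x^*),D_g(\bar x)\}\ge c_0:=\mu|\bar x-x^*|^2/8\qquad\text{whenever }I(g)<\infty.$$

Take a $\delta$-path of finite cost with $\delta<(\theta'-\theta)c_0$, and put $g_0=f$. Let $j\ge0$ be the last index with $D_{g_j}(x_j)<\theta'c_0$. For $i>j$, (3) forces $D_{g_i}(x_{i-1})>c_0$, and hence

$$D_{g_i}(x_i)<\theta'D_{g_i}(x_{i-1}). \tag{9}$$

Discard the pairs $(g_i,x_i)$ with $i<j$. In their place put the single pair $(f,x^*)$ or $(\bar g,\bar x)$, choosing one whose point has $D_{g_j}\ge c_0$. After reindexing, $x_0$ is the unique minimizer of $g_0$, and (9) holds for every $i\ge1$. The total and the maximal cost have increased by at most $I(\bar g)$.

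Repeat the construction in Lemma 4 with the function $s\mapsto\theta's$ and tolerance zero, but let $\mathcal A(h,x)=\hat x(h)$ on the ball around $g_0$. Since $\hat x(h)\to x_0$ as $h\to g_0$ and (9) is strict, a small radius gives a forcing word. The proof of Theorem 2 applies with this word used for every $j$.

For Theorem 3(b), take $g$ and $y$ as in its proof. Since $y\ne x^*$ and $g$ has a unique minimizer, $D_g(x^*)>0$. Hence $D_g(y)<\theta'D_g(x^*)$. Let $A_N(x)=y$ if $D_{f_N}(y)\le\theta'D_{f_N}(x)$, and $A_N(x)=\hat x(f_N)$ otherwise. For small $\eta,\delta>0$, the first case applies whenever $\|f_N-g\|<\eta$ and $f(x)\le\delta$. The earlier proof now applies with $J=\{k\mid f(x^{k-1})\le\delta\}$, which has density one by Lemma 2(iii). □

The three constants are monotone in $\theta$. For these problems and fixed $\epsilon$, they are therefore the exact thresholds for Royset's original class of algorithm maps at all but countably many values of $\theta$.

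## 4 Smooth Stochastic Programs

In this section, $\psi(s)=\theta s$ with $\theta\in(0,1)$, and $q:=\sqrt\theta$. The function $\kappa$ of Assumption 2 may be enlarged, provided that it keeps a finite exponential moment.

**Assumption 3** *The solution $x^*$ is unique and lies in the interior of $X$. There are a random vector $b$ and a random symmetric matrix $Q$, with $|b|,|Q|\le\kappa$, such that*

$$\big|F(x^*+y,\omega)-F(x^*,\omega)-b(\omega)^\top y-\tfrac12y^\top Q(\omega)y\big|\le\kappa(\omega)|y|^3$$

*for all $\omega$ and all $y$ in a fixed neighborhood of zero. The matrix $H:=\mathbb E[Q]$ is positive definite, and the covariance matrix $\Sigma$ of $b$ is nonzero.*

We denote the largest eigenvalue of $H^{-1}\Sigma$ by $v$.

### 4.1 Evaluation of the Thresholds

**Theorem 4** *Suppose that Assumptions 2 and 3 hold and $\psi(s)=\theta s$. Then, as $\epsilon\downarrow0$,*

$$B(\epsilon)\sim\Big(\frac{1-q}{1+q}\Big)^2\frac\epsilon v,\qquad V(\epsilon)\sim\frac{1-q}{1+q}\,\frac\epsilon v,\qquad W(\epsilon)\sim\frac1{(1+q)^2}\,\frac\epsilon v.$$

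**Proof:** See Appendix. □

Thus $B<V<W$ for small $\epsilon$. The ratio of the least effort with feedback to the least effort without it is $V(\epsilon)/W(\epsilon)$, which tends to $1-\theta$. For $\theta=0.9$, feedback saves a factor of ten in this limit.

### 4.2 Rate of Convergence

When the sample sizes grow faster than $\log k$, Theorem 1 gives $f(x^k)\to f^*$. The next result gives the exact worst-case rate.

**Theorem 5** *Suppose that Assumptions 1–3 hold, with $\psi(s)=\theta s$ and $\delta_N=O(1/N)$. Let $M_k$ be deterministic positive integers such that $M_k/\log k\to\infty$ and $M_{k+1}/M_k\to r\in[1,1/\theta)$. If $N_k\ge M_k$ for all $k$, then*

$$\limsup_{k\to\infty}\frac{M_k}{\log k}\big(f(x^k)-f^*\big)\le\frac{(1+q)^2}{1-r\theta}\,v\quad\text{a.s.} \tag{10}$$

*For every such problem, there is an admissible family with $\delta_N=0$ for which equality holds almost surely when $N_k=M_k$ and $n_k=1$.*

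**Proof:** See Appendix. □

For $N_k=\lceil r^k\rceil$ with $1<r<1/\theta$ and $n_k=1$, it follows that the worst-case value of $\limsup_kT_k(f(x^k)-f^*)/\log\log T_k$ is

$$\frac{r(1+q)^2v}{(r-1)(1-r\theta)}.$$

The growth factor $r=\theta^{-1/2}$ minimizes this expression, and the minimum is $v(1+q)^2/(1-q)^2$.

## 5 Conclusions

For light-tailed Lipschitz problems on compact sets, we replaced the sufficient growth condition of [15] by thresholds that are exact for each problem and tolerance, in the worst case over admissible algorithm maps. On smooth nondegenerate problems with a linear rate and a small tolerance, feedback has two distinct effects. A summability condition that is safe for deterministic schedules can fail for a policy that reduces the sample size at unfavorable times. On the other hand, a policy with only two levels reduces the necessary long-run sampling effort by a factor that approaches $1/(1-\theta)$. We have not addressed heavy tails, the behavior at the critical exponents, or the estimation of the thresholds during the calculations.

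## Appendix

This appendix proves the results of Section 4. After an affine change of variables, which multiplies $\kappa$ by a constant, we may assume that $x^*=0$ and that $H$ is the identity. Then $\mathbb E[b]=0$, $f(x)=|x|^2/2+O(|x|^3)$, and $\Sigma u=vu$ for some unit vector $u$. We write $b_N$ for the sample average of $b$, and $b_N^k$ for that average in stream $k$.

**Lemma 5** *Suppose that Assumptions 2 and 3 hold. Let $\gamma\in(0,1)$ and $\zeta:=(1+\gamma)/(1-\gamma)$. There are positive constants $R,\lambda_0,a_0,s_0,C$ such that the closed set $\mathcal G$ of pairs $(g,z)\in C(X)\times\mathbb R^d$ with*

$$\big|\sqrt{2D_g(x)}-|x+z|\big|\le\gamma(|x|+|z|)\ \text{ if }|x|\le R,\qquad D_g(x)\ge\lambda_0\ \text{ if }|x|\ge R \tag{11}$$

*has the following properties.*

(i) *$\mathbb P((f_N,b_N)\notin\mathcal G\text{ for some }N\ge n)\le Ce^{-a_0n}$.*

(ii) *$\mathbb P(\sup_{N\ge n}|b_N|>s)\le C\exp(-ns^2/(2v(1+\gamma)^2))$ for $0\le s\le s_0$.*

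(iii) *If $I(g)$ is sufficiently small, then $(g,z)\in\mathcal G$ for some $z$ with $|z|\le(1+\gamma)\sqrt{2vI(g)}$.*

(iv) *If $(g,z)\in\mathcal G$, $x\to y$ is a $\delta$-step under $g$, and $|x|,|z|,\delta$ are sufficiently small, then*

$$|y|\le\zeta\big(q|x|+(1+q)|z|+\sqrt{2\delta}\big). \tag{12}$$

**Proof:** Put $\gamma_1=\gamma^2/4$. Choose $R$ such that the ball $\{|x|\le R\}$ lies in $X$ and in the neighborhood of Assumption 3, and $(\mathbb E[\kappa]+1)R\le\gamma_1/2$. Let $2\lambda_0$ be the minimum of $f$ over $\{x\in X\mid|x|\ge R\}$.

Suppose that $g,z,\bar Q,\bar\kappa$ are the means of $F,b,Q,\kappa$ under some probability measure, and that

$$\|g-f\|\le\lambda_0,\qquad|z|\le R,\qquad|\bar Q-H|\le\gamma_1,\qquad\bar\kappa\le\mathbb E[\kappa]+1. \tag{13}$$

Then $g(0)=0$ and $g(x)\ge\lambda_0$ for $|x|\ge R$. On the ball, $|g(x)-z^\top x-|x|^2/2|\le\gamma_1|x|^2$. Evaluating the upper bound at $-z$ and minimizing the lower bound gives $|\min g+|z|^2/2|\le2\gamma_1|z|^2$. Hence

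$$\big|2D_g(x)-|x+z|^2\big|\le\gamma^2(|x|^2+|z|^2)$$

on the ball, so (13) implies (11). For the empirical measure, (13) fails with probability exponentially small in $N$, by Lemma 1 and Chernoff's bound. This proves (i).

For small $\tau\ge0$, uniformly over unit vectors $w$, we have $\log\mathbb E[e^{\tau w^\top b}]\le(1+\gamma)v\tau^2/2$. Thus $\exp(N\tau w^\top b_N-N(1+\gamma)v\tau^2/2)$ is a nonnegative supermartingale. Its maximal inequality with $\tau=s/((1+\gamma)v)$ gives, for small $s$,

$$\mathbb P\Big(\sup_{N\ge n}w^\top b_N>s\Big)\le\exp\Big(-\frac{ns^2}{2v(1+\gamma)}\Big).$$

Choose finitely many unit vectors such that $\max_ww^\top z\ge|z|/\sqrt{1+\gamma}$ for all $z$. A union bound over them proves (ii).

For (iii), let $I(g)<a<a'<a_0$, with $s:=(1+\gamma)\sqrt{2va'}\le s_0$. By (i) and (ii), the conditions $(f_N,b_N)\in\mathcal G$ and $|b_N|\le s$ fail with probability at most $2Ce^{-a'N}$. For any $\eta>0$ and large $N$, this is less than $e^{-aN}\le\mathbb P(\|f_N-g\|<\eta)$. So there are pairs $(h,z)\in\mathcal G$ with $|z|\le s$ and $h$ arbitrarily close to $g$. Let $\eta\downarrow0$ and $a'\downarrow I(g)$, and use that $\mathcal G$ is closed.

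In (iv), (11) gives $D_g(y)\le\theta D_g(x)+\delta<\lambda_0$ when $|x|,|z|,\delta$ are small, so $|y|<R$. Applying (11) to both sides of $\sqrt{2D_g(y)}\le q\sqrt{2D_g(x)}+\sqrt{2\delta}$ gives (12). □

**Proof of Theorem 4.** We first prove the lower bounds. Fix $\gamma$ with $\zeta q<1$, and consider a $\delta$-path whose steps all cost at most $a$. If $a$ and $\delta$ are small enough, depending on $\gamma$, then induction with Lemma 5(iii) and (iv) shows that

$$|x_i|\le\frac{\zeta^2(1+q)\sqrt{2va}+\zeta\sqrt{2\delta}}{1-\zeta q}$$

and that (12) applies at every step. Consequently,

$$|x_m|\le\zeta^2(1+q)\sqrt{2v}\sum_{i=1}^m(\zeta q)^{m-i}\sqrt{I(g_i)}+\frac{\zeta\sqrt{2\delta}}{1-\zeta q}.$$

The sum is at most $\max_i\sqrt{I(g_i)}/(1-\zeta q)$. By the Cauchy–Schwarz inequality, it is also at most $(\sum_iI(g_i)/(1-\zeta^2q^2))^{1/2}$. For $m=1$ it equals $\sqrt{I(g_1)}$. On the other hand, $x_m\in K_\epsilon$ implies $|x_m|\ge(1-o(1))\sqrt{2\epsilon}$. Paths with a step of cost above $a$ satisfy the claimed lower bounds trivially for small $\epsilon$. Letting $\delta\downarrow0$, then $\epsilon\downarrow0$, and then $\gamma\downarrow0$ proves all three lower bounds.

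For the upper bounds, let $p_s$ be the density proportional to $\exp(-su^\top b/v)$, and put $g^{(s)}=\mathbb E[p_sF]$. Taylor expansion and Lemma 1(iv) give

$$\mathbb E[p_sb]=-su+O(s^2),\qquad I(g^{(s)})\le s^2/(2v)+O(|s|^3).$$

For each $\gamma$, the means under $p_s$ satisfy (13) when $|s|$ is small. Thus (11) shows that, for fixed real $\alpha$ and $\xi$,

$$\lambda^{-1}\sqrt{2D_{g^{(\lambda\alpha)}}(\lambda\xi u)}\to|\xi-\alpha|\qquad\text{as }\lambda\downarrow0. \tag{14}$$

Fix $\tilde q\in(0,q)$ and $\alpha_1,\dots,\alpha_m>0$. Define

$$\xi_0=0,\qquad\xi_i=\tilde q\xi_{i-1}+(1+\tilde q)\alpha_i,\qquad x_i=(-1)^i\lambda\xi_iu,\qquad g_i=g^{((-1)^i\lambda\alpha_i)}.$$

Since $\xi_i-\alpha_i=\tilde q(\xi_{i-1}+\alpha_i)$, (14) shows that each $x_{i-1}\to x_i$ is a $0$-step under $g_i$ for small $\lambda$. Choose $\lambda\sim\sqrt{2\epsilon}/\xi_m$ such that $f(x_m)=\epsilon$. Then

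$$I(g_i)\le(1+o(1))\,\frac{\alpha_i^2}{\xi_m^2}\,\frac\epsilon v.$$

For $W$, take $m=1$. For $B$, take $\alpha_i=1$ and let $m\to\infty$, so that $\xi_m\to(1+\tilde q)/(1-\tilde q)$. For $V$, take $\alpha_i=\tilde q^{\,m-i}$ and let $m\to\infty$, so that $\sum_i\alpha_i^2/\xi_m^2\to(1-\tilde q)/(1+\tilde q)$. Finally, let $\tilde q\uparrow q$. □

**Proof of Theorem 5.** For $k\ge2$, put $w_k=(\log k/M_k)^{1/2}$ and $s_k=\sup_{N\ge M_k}|b_N^k|$. Then $w_k\to0$ and $w_{k-1}/w_k\to\sqrt r$. Fix $\gamma$ such that $\sigma:=\zeta q\sqrt r<1$.

By Lemma 5(ii), the independent variables $Z_k=(s_k/w_k)^2/(2v(1+\gamma)^2)$ satisfy $\mathbb P(Z_k>a)=O(k^{-a})$ for each $a>0$. Apply Lemma 3 with $\log k$ in place of $M_k$, and let $t\downarrow1$. For every $m$, we obtain

$$\limsup_{k\to\infty}\sum_{j=0}^{m-1}\Big(\frac{s_{k-j}}{w_{k-j}}\Big)^2\le2v(1+\gamma)^2\quad\text{a.s.} \tag{15}$$

Theorem 1(a) gives $x^k\to0$ almost surely. By Lemma 5(i), almost surely $(f^k_{N_k},b^k_{N_k})\in\mathcal G$ for all large $k$. Moreover, $\bar\delta_{N_k}=\delta_{N_k}/(1-\theta)=o(w_k^2)$. Hence (5) and (12) yield

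$$|x^k|\le\zeta q|x^{k-1}|+\zeta(1+q)s_k+o(w_k).$$

Since $s_k=O(w_k)$ and $\sigma<1$, the ratio $|x^k|/w_k$ is bounded. Iterating $m$ times gives

$$\frac{|x^k|}{w_k}\le\zeta(1+q)\sum_{j=0}^{m-1}\sigma^j\frac{s_{k-j}}{w_{k-j}}+\sigma^m\frac{|x^{k-m}|}{w_{k-m}}+o(1).$$

Apply the Cauchy–Schwarz inequality and (15), and let $k\to\infty$, then $m\to\infty$, and then $\gamma\downarrow0$. This gives

$$\limsup_k\frac{|x^k|}{w_k}\le(1+q)\Big(\frac{2v}{1-r\theta}\Big)^{1/2},$$

which is (10), because $f(x)\sim|x|^2/2$ as $x\to0$.

For equality, write $\hat x=\hat x(f_N)$ and define $A_N(x)=\hat x-\tau(x-\hat x)$. Here $\tau$ is the largest number in $[0,q]$ for which this point lies in $X$ and has gap at most $\theta D_{f_N}(x)$. The set of such numbers is compact and contains zero. The family is thus well defined, and it is admissible with $\delta_N=0$.

Let $N_k=M_k$ and $n_k=1$. Write $z_k=b^k_{M_k}$, and let $\hat x_k$ and $\tau_k$ be the values of $\hat x$ and $\tau$ in stage $k$. By the first part of the proof, $x^{k-1}$ and $z_k$ are $O(w_k)$, and for each $\gamma$, (11) holds for $(f^k_{M_k},z_k)$ when $k$ is large. It follows that $\hat x_k=-z_k+o(w_k)$. With $d_k=|x^{k-1}-\hat x_k|$, it also follows that

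$$\sqrt{2D_{f^k_{M_k}}(x^{k-1})}=d_k+o(w_k),\qquad\sqrt{2D_{f^k_{M_k}}(x^k)}=\tau_kd_k+o(w_k).$$

For large $k$, the point $x^k$ is interior, so either $\tau_k=q$ or the gap constraint holds with equality. In both cases $(q-\tau_k)d_k=o(w_k)$. Therefore

$$x^k=-qx^{k-1}-(1+q)z_k+o(w_k). \tag{16}$$

The moderate deviation principle [5, Theorem 3.7.1] applies to the mean $\bar\xi_N$ of independent copies of a centered variable with variance $v>0$ and a moment-generating function that is finite near zero. It gives $\log\mathbb P(\bar\xi_N\ge w)\sim-Nw^2/(2v)$ when $w\downarrow0$ and $Nw^2\to\infty$. Thus, for fixed $a>0$,

$$\mathbb P(\pm u^\top z_k\ge aw_k)=k^{-a^2/(2v)+o(1)}.$$

Fix $m$ and $t\in(0,1)$. Put $G_m=\sum_{j=0}^{m-1}(r\theta)^j$ and $a_j=(q\sqrt r)^j(2vt/G_m)^{1/2}$, so that $\sum_{j<m}a_j^2=2vt$. The event

$$(-1)^{j+1}u^\top z_{k-j}\ge a_jw_{k-j},\qquad j=0,\dots,m-1,$$

has probability $k^{-t+o(1)}$. These events are independent as $k$ runs through the multiples of $m$, so almost surely infinitely many of them occur. When one occurs, iterating (16) gives

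$$\frac{u^\top x^k}{w_k}\ge(1+q)(2vtG_m)^{1/2}-(q\sqrt r)^m\frac{|x^{k-m}|}{w_{k-m}}-o(1).$$

Letting $k\to\infty$ along these events, then $m\to\infty$ and $t\uparrow1$, proves equality in (10). □

## References

[1] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.

[2] D. Bajovic, D. Jakovetic, and S. Kar. Large deviations rates for stochastic gradient descent with strongly convex functions. arXiv:2211.00969, 2022.

[3] D. Banholzer, J. Fliege, and R. Werner. On rates of convergence for sample average approximations in the almost sure sense and in mean. *Mathematical Programming*, 191:307–345, 2022.

[4] R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134:127–155, 2012.

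[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

[6] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

[7] B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2):311–329, 1988.

[8] T. Homem-de-Mello. Variable-sample methods for stochastic optimization. *ACM Transactions on Modeling and Computer Simulation*, 13(2):108–133, 2003.

[9] Y. Kifer. A discrete-time version of the Wentzell–Freidlin theory. *Annals of Probability*, 18(4):1676–1692, 1990.

[10] D. Newton, R. Bollapragada, R. Pasupathy, and N. K. Yip. A retrospective approximation approach for smooth stochastic optimization. arXiv:2103.04392, 2021.

[11] H. D. Nguyen, J. Westerhout, and X. Guo. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153, 2026.

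[12] R. Pasupathy. On choosing parameters in retrospective-approximation algorithms for stochastic root finding and simulation optimization. *Operations Research*, 58:889–901, 2010.

[13] R. Pasupathy, P. Glynn, S. Ghosh, and F. S. Hashemi. On sampling rates in simulation-based recursions. *SIAM J. Optimization*, 28(1):45–73, 2018.

[14] R. Pasupathy and Y. Song. Adaptive sequential SAA for solving two-stage stochastic linear programs. arXiv:2012.03761, 2020.

[15] J. O. Royset. On sample size control in sample average approximations for solving smooth stochastic programs. *Computational Optimization and Applications*, 55:265–309, 2013.

[16] J. N. Tsitsiklis. Markov chains with rare transitions and simulated annealing. *Mathematics of Operations Research*, 14(1):70–90, 1989.

[17] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
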